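# IS ONE IDENTITY ENOUGH? A SHORT PROOF OF THE TWO-FLOOR THEOREM FOR LINEAR EDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-floor theorem of vertical federated unlearning (Anonymous, 2027) gives the least leakage of a deleted signal that a linear edit can reach without losing utility. It assumes a fixed embedding with positive definite covariance, and it measures leakage and utility by unrestricted linear least squares. The existing proof converts every edit into an orthogonal projector and then compares projectors. We prove the full theorem without that conversion. One Pythagorean identity, applied to the label, shows that an edit of full utility still reveals the best linear prediction. Applied to the deleted signal, it shows that the edit leaks at least as much as this prediction does. Only the optimal edit and the identity edit have to be evaluated. The same argument gives the block-local floor at full utility. It also shows that one edit is optimal among full-utility linear edits for every deleted signal, even against nonlinear decoders.

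## 1 INTRODUCTION

When a party leaves a vertical federation, the remaining embeddings may still predict part of its signal. The CLEAVE paper (Anonymous, 2027), which we call *the source*, divides the linearly recoverable signal into a share the task needs and a share a linear edit can remove. Its main result, Theorem 2 (Two floors), computes both shares when least-squares utility is preserved exactly.

The source begins with a formula for the leakage of an arbitrary edit, derived through a pseudoinverse and a singular value decomposition. Sadeghi et al. (2019) study the same extremal problem and begin with the same formula. A minimum, however, needs only one value and one comparison. So we ask: ***I) Can an arbitrary edit be compared with the optimal one without computing its leakage?***

A federation also needs edits that act on each block separately, and it may face decoders that are not linear. So we also ask: ***II) Does the comparison survive in these two settings?***

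The classical idea of linear sufficiency (Baksalary & Kala, 1981; Drygas, 1983) answers both questions. This note contributes the following.

❶ ***Short Proof.*** We prove every clause of the two-floor theorem, under its original assumptions, from the normal equations. The complete argument is in Appendices B.2 and B.3.

❷ ***One Edit for All Decoders.*** Among linear edits of full least-squares utility, a single edit is least informative for every footprint and every nonnegative loss, against all measurable decoders.

❸ ***Local Floor.*** Read block by block, the argument recovers the source's full-utility floor for block-diagonal edits, with correlated blocks allowed.

## 2 PRELIMINARIES

**Setting.** The retained embedding $H\in\mathbb R^d$, the deleted footprint $Z\in\mathbb R^p$ and the label $y\in\mathbb R^q$ are centered and square integrable. Write $\Sigma_{ab}=\mathbb E[ab^\top]$. As in the source, $\Sigma=\Sigma_{HH}$ is positive definite, and $s_Z=\mathbb E\|Z\|^2$ and $s_y=\mathbb E\|y\|^2$ are positive. Put
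$$V=\Sigma^{-1/2}\Sigma_{HZ},\qquad U=\Sigma^{-1/2}\Sigma_{Hy}.$$
For a matrix $K$, let $\Pi_K$ be the orthogonal projector onto its column space. Equalities of random vectors hold almost surely.

**Linear decoders.** A *release* $R$ and a *target* $\xi$ are square-integrable random vectors. The least-squares decoder $\hat\xi(R)$ is the unique random vector of the form $MR$, with $M$ a constant matrix, that satisfies the normal equations
$$\mathbb E\big[(\xi-\hat\xi(R))\,R^\top\big]=0. \tag{1}$$
It is the coordinatewise orthogonal projection of $\xi$ onto the finite-dimensional span of the coordinates of $R$, so it is defined even when $\Sigma_{RR}$ is singular.

**Erasure problem.** An *edit* is any matrix $G$ with $d$ columns. Its leakage and utility, and the centralized floor, are
$$\mathcal L(G)=\frac{\mathbb E\|\hat Z(GH)\|^2}{s_Z},\qquad \mathcal U(G)=\frac{\mathbb E\|\hat y(GH)\|^2}{s_y},\qquad \varepsilon^{\mathrm C}(\tau)=\inf_{\mathcal U(G)\ge\tau}\mathcal L(G). \tag{2}$$
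The residual index is $\rho_k=\mathcal L(I)$. An edit has *full utility* if $\mathcal U(G)\ge\tau_0$, where $\tau_0=\mathcal U(I)$.

The source also writes these energies as traces. The two forms agree: if $\hat\xi(R)=MR$, then Eq. (1) says $\Sigma_{\xi R}=M\Sigma_{RR}$, so
$$\operatorname{Tr}(\Sigma_{\xi R}\Sigma_{RR}^{+}\Sigma_{R\xi})=\operatorname{Tr}(M\Sigma_{RR}M^\top)=\mathbb E\|\hat\xi(R)\|^2. \tag{3}$$
Our proof of the theorem uses only the energy form.

## 3 METHODOLOGY

### 3.1 PROOF OVERVIEW

Write $R\to R'$ when $R'=NR$ for some constant matrix $N$. This relation is transitive. The proof has two components: **I)** a comparison of the decoders at the two ends of an arrow, and **II)** a release that lies downstream of every full-utility edit.

### 3.2 COMPARING RELEASES

**Motivation.** Whoever holds $R$ can compute $R'$ and run any decoder of it. Lemma 1 measures the difference exactly: if $R\to R'$, then
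$$\mathbb E\|\hat\xi(R)\|^2-\mathbb E\|\hat\xi(R')\|^2=\mathbb E\|\hat\xi(R)-\hat\xi(R')\|^2. \tag{4}$$

**Two readings.** Decoded energy cannot increase along an arrow, and it stays the same only if the decoded vector does. We use the first fact for the footprint and the second for the label.

### 3.3 THE SMALLEST RELEASE

**Motivation.** By Eq. (4), a full-utility edit leaves the prediction $\hat y(H)$ computable. The natural candidate is therefore an edit that keeps this prediction and nothing else.

**The chain.** The edit $G_\star=\Pi_U\Sigma^{-1/2}$ does so, and every full-utility $G$ satisfies
$$H\;\to\;GH\;\to\;\hat y(H)\;\to\;G_\star H. \tag{5}$$
The two floors are the leakages at the two ends (Theorem 2). The chain does not involve $Z$ or the attacker's decoder, which gives Corollary 3. For block-diagonal edits it has a version inside each block, which gives Corollary 4.

## 4 COMPARISON OF PROOFS

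Table 1: The steps of the two proofs. Equation numbers in the middle column refer to the source.

| Step | Source | This note |
|---|---|---|
| Projector formula for an arbitrary edit | Completed square with singular covariance, range check and singular value decomposition, Eqs. (12)–(16) | Not needed |
| Consequence of full utility | Projector identity, Eq. (18) | Lemma 1 with target $y$ |
| Lower bound on leakage | Commutation, idempotence of a difference of projectors and orthogonal splitting, Eqs. (19)–(20) | Lemma 1 with target $Z$ |
| Values and attainment | Realization of projectors by edits, and Eqs. (17), (23) | Substitution in the normal equations |

The saving comes from the first row. The source's Eqs. (18) and (20) are instances of our Eq. (4) in whitened coordinates, and its preliminary lemma is needed to reach those coordinates. For random vectors, the identity has a two-line proof and needs no such preparation. The projector formula is also Lemma 1 of Sadeghi et al. (2019), so our route avoids the starting point of their analysis too. We know of no shorter complete proof of the theorem.

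## 5 CONCLUSION

A linear edit of full least-squares utility must reveal the best linear prediction, and it need reveal nothing more. The two-floor theorem follows by computing what that prediction leaks. As in the source, the closed form concerns full utility and a fixed embedding. The source's finite-sample certificate is a separate result, which we do not treat.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Related Work

**Leakage at full utility.** Theorem 2, the edit $G_\star$ and the block-local floor are taken from Anonymous (2027). The closest earlier work is Sadeghi et al. (2019). They give a closed form for $\alpha_{\min}$, the largest adversary loss among linear encoders of least target loss. When the encoder's dimension is unrestricted, this quantity is $s_Z(1-\varepsilon^{\mathrm C}(\tau_0))$. Zhao et al. (2022) study analogous extreme points for nonlinear representations. In their noiseless classification setting, the least leakage at full utility is the mutual information between the attribute and the label. Zhao et al. (2026) use a chain similar to Eq. (5) to compare conditional entropies under a projection that keeps a task component.

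**Sufficiency.** The ideas in our proof are classical, and the contribution is their use to shorten this argument. Lemma 1 is the Pythagorean theorem for nested least-squares projections. Baksalary & Kala (1981) and Drygas (1983) study linear statistics from which a best linear estimator can be recovered. Versions for prediction appear in Goldstein & Wooff (2007) and Markiewicz & Puntanen (2018). In that language, Eq. (5) says that $\hat y(H)$ is linearly minimal sufficient. Corollary 3 applies the elementary direction of Blackwell's (1953) comparison of experiments.

**Linear concept erasure.** Belrose et al. (2023) impose zero linear leakage and minimize distortion. Holstege et al. (2025) also preserve covariance with the label, and they show that projections with a common kernel give the same predictions after unregularized refitting with a unique minimizer. The problem here fixes utility and minimizes leakage.

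## B Proofs of Theoretical Results

### B.1 Assumptions and Scope

We assume only the setting of Section 2, which is that of the source's Appendix E.1. Labels and footprints may be vectors, edits may be singular or rectangular, and $U$ may have any rank, including zero. Taking expectations under a centered empirical distribution gives the sample version. No result of the source is used. The only outside fact beyond matrix algebra is orthogonal projection onto a finite-dimensional subspace, as stated in Eq. (1).

### B.2 Proof of Lemma 1 (Nested Releases)

**Lemma 1** (Nested releases). *If $R\to R'$, then every target $\xi$ satisfies*
$$\mathbb E\|\hat\xi(R)\|^2-\mathbb E\|\hat\xi(R')\|^2=\mathbb E\|\hat\xi(R)-\hat\xi(R')\|^2.$$

*Proof.* Put $a=\hat\xi(R)$ and $b=\hat\xi(R')$. Since $b$ is a linear function of each release, Eq. (1) gives $\mathbb E\langle a,b\rangle=\mathbb E\langle \xi,b\rangle=\mathbb E\|b\|^2$. Hence $\mathbb E\|a-b\|^2=\mathbb E\|a\|^2-\mathbb E\|b\|^2$. □

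### B.3 Proof of Theorem 2 (Two Floors)

**Theorem 2** (Two floors; Anonymous, 2027). *In the setting of Section 2, the floor at full utility and the removable share are*
$$\varepsilon^{\mathrm C}(\tau_0)=\frac{\|\Pi_UV\|_F^2}{s_Z},\qquad \rho_k-\varepsilon^{\mathrm C}(\tau_0)=\frac{\|(I-\Pi_U)V\|_F^2}{s_Z}.$$
*The edit $G_\star=\Pi_U\Sigma^{-1/2}$ attains the floor. If $H$ stays exposed, that channel leaks $\rho_k$ whatever read-out is used.*

*Proof.* **Attainment.** Let $X=\Sigma^{-1/2}H$, so that $G_\star H=\Pi_UX$, $\Sigma_{XX}=I$, $\Sigma_{Xy}=U$ and $\Sigma_{XZ}=V$. Substitution in Eq. (1), using $U^\top\Pi_U=U^\top$ and $\Pi_U^2=\Pi_U$, verifies
$$\hat y(H)=\hat y(G_\star H)=U^\top X,\qquad \hat Z(H)=V^\top X,\qquad \hat Z(G_\star H)=V^\top\Pi_UX. \tag{6}$$
Thus $\mathcal U(G_\star)=\tau_0$ and $\mathcal L(G_\star)=\|\Pi_UV\|_F^2/s_Z$.

**Optimality.** Let $\mathcal U(G)\ge\tau_0$. Lemma 1 for $H\to GH$ with target $y$ forces $\hat y(GH)=\hat y(H)=U^\top X$. The rows of $\Pi_U$ are linear combinations of the rows of $U^\top$, so
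$$GH\;\to\;U^\top X\;\to\;\Pi_UX=G_\star H.$$
Lemma 1 with target $Z$ now gives
$$s_Z\big(\mathcal L(G)-\mathcal L(G_\star)\big)=\mathbb E\|\hat Z(GH)-V^\top\Pi_UX\|^2\ge0. \tag{7}$$

**The unedited channel.** For $G=I$, the right side of Eq. (7) is $\mathbb E\|V^\top(I-\Pi_U)X\|^2=\|(I-\Pi_U)V\|_F^2$, which gives the removable share. The decoder $\hat Z(H)=V^\top X$ does not involve the read-out, so neither does its leakage $\rho_k$. □

**Additional channels.** A release $R$ that contains $H$ satisfies $R\to H$. By Lemma 1 it leaks at least $\rho_k$.

**Original coordinates.** The source also identifies the floor with the task-required share in its Eq. (3). That share is $\mathcal L(\Pi_W)$, where $W=\Sigma^{-1}\Sigma_{Hy}$. The three releases $\Pi_WH$, $W^\top H=U^\top X$ and $\Pi_UX$ are linear functions of one another. They therefore have the same decoders, and $\mathcal L(\Pi_W)=\varepsilon^{\mathrm C}(\tau_0)$.

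### B.4 Proof of Corollary 3 (All Decoders)

**Corollary 3** (All decoders). *In the setting of Section 2, let $G$ be a linear edit of full utility. For any random variable $\zeta$ on the same probability space and any measurable loss $\ell\ge0$,*
$$\inf_f\mathbb E\,\ell\big(\zeta,f(GH)\big)\;\le\;\inf_g\mathbb E\,\ell\big(\zeta,g(G_\star H)\big),$$
*where both infima range over all measurable decoders.*

*Proof.* The optimality step of Theorem 2 gives a matrix $N$ with $G_\star H=NGH$. For each $g$, the decoder $f(r)=g(Nr)$ has the same loss. □

The corollary identifies the optimal edit only. A nonlinear decoder of $G_\star H$ may recover more than the linear floor.

### B.5 Proof of Corollary 4 (Local Floor)

Partition $H$ into blocks $H_c$, and partition the rows of $W=\Sigma^{-1}\Sigma_{Hy}$ into matching blocks $W_c$.

**Corollary 4** (Local floor; part of Theorem 3 of Anonymous, 2027). *In the setting of Section 2, $D=\operatorname{blkdiag}((\Pi_{W_c})_c)$ minimizes $\mathcal L$ among block-diagonal edits of full utility. Its excess over the centralized floor is*
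$$\mathcal L(D)-\varepsilon^{\mathrm C}(\tau_0)=\frac{\mathbb E\|\hat Z(DH)-\hat Z(G_\star H)\|^2}{s_Z}.$$

*Proof.* By Eq. (6), $\hat y(H)=W^\top H=W^\top DH$. Its residual is uncorrelated with $H$, hence with $DH$. So $\hat y(DH)=\hat y(H)$, and $D$ has full utility.

Let $A=\operatorname{blkdiag}((A_c)_c)$ have full utility. The optimality step of Theorem 2 gives $W^\top H=MAH$ for some matrix $M$. Since $\Sigma$ is positive definite, $W^\top=MA$. Thus $W_c^\top=M_cA_c$ for the column blocks $M_c$ of $M$, and
$$A_cH_c\;\to\;W_c^\top H_c\;\to\;\Pi_{W_c}H_c\qquad\text{for every }c.$$
Therefore $AH\to DH$, and Lemma 1 gives $\mathcal L(A)\ge\mathcal L(D)$. The formula for the excess is Eq. (7) with $G=D$. □
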